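\documentclass[a4paper,12pt]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amssymb,enumitem}

\newcommand{\independent}{\perp\mkern-9.5mu\perp}
\newcommand{\I}{\mathbb{I}}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title[Identification from self-controlled case series]{A Short Proof of Causal Identification from Self-controlled Case Series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The self-controlled case series ($SCCS$) design compares exposed and unexposed time within individuals who have had an adverse event. Perényi, Piccininni and Stensrud showed, without a parametric outcome model, that this comparison identifies a causal rate ratio as the time grid is refined. Their proof expands probability generating functions to obtain Poisson limits for the total and the leave-one-out event counts. We give a short proof that needs neither generating functions nor a Poisson limit. One elementary inequality, of the kind used in the Chen--Stein method, shows that conditioning on the total count multiplies all expected outcomes by nearly the same factor, which cancels in the ratio. The inequality also bounds the bias at finite resolution and yields their log-linear Poisson model. The original proof tacitly requires the expected total count to have a positive limit. We show that this condition can be dropped for cases with one event, and cannot be dropped for cases with more.
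\end{abstract}

\maketitle

\section{Introduction}

Serious side effects of vaccines are usually too rare to be studied in randomised trials. The self-controlled case series ($SCCS$) design of \citet{farrington_relative_1995} uses only the individuals who had the event, and asks whether their events concentrate in the period after vaccination. Its classical justification assumes a Poisson model, in which individual baseline rates cancel after conditioning on the number of events \citep{farrington_self_2018}.

Counterfactual justifications of self-controlled designs are more recent. \citet{shahn_formal_2023} treated the case-crossover design, and \citet{etievant_causal_2026} gave a causal framework for the $SCCS$. For recurrent outcomes over many time points, \citet{perenyi_causal_2026}, henceforth PPS, proved that a within-person contrast identifies the rate ratio of a target trial in the continuous-time limit. This is their Proposition~1. The main difficulty is to show that conditioning on the exact number of events introduces no bias in the limit. PPS expand the logarithm of a generating function, control the summed remainders, deduce Poisson limits for the total count and for the count with one time point removed, and divide the resulting mass functions (their Appendix~G.2). We know of no other proof.

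Here we show that the limiting distributions need not be found. Let $Y_k$ be the number of events at time $k$ and $S_t$ the total. Conditional on an individual's treatments and covariates,
\[
E[Y_k\,\I(S_t=s)]=E[Y_k]\,\{P(S_t=s-1)+o(1)\}
\]
uniformly in $k$. The probability on the right does not involve $k$, so it cancels from a within-person ratio provided that it stays away from zero. That it does so follows by summing the same relation over $k$ and using induction on $s$.

The device behind this relation is classical. Removing one summand and then summing over the removed index is the first step of the method of \citet{chen_poisson_1975}. For general nonnegative summands it is expressed through size biasing \citep[Section~2.4]{arratia_size_2019}, which \citet{denuit_size_2019} used to represent the mean of a summand given the total. Our contribution is to use it in place of the Poisson approximation in the identification argument. We retain from PPS the reduction from potential to observed outcomes, in condensed form, and their bound on the contribution of multiple events at one time point. All steps are proved below, and no result of these papers is assumed.

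\section{The target trial}\label{SEC: target}

Let $A_k\in\{0,1\}$ indicate vaccination at time $k$, with $A_k=0$ for $k\le0$, and let $Y_k\in\{0,1,2,\dots\}$ count the adverse events at that time. Overbars denote histories and superscripts denote potential outcomes. A dose can alter the event rate for $m$ time points. The target trial compares one dose at time $1$ with no vaccination over this window.

\begin{definition}[Cumulative rate ratio]
\[
CRR_m:=\frac{\sum_{k=1}^mE\big[Y_k^{\overline a_k=(1,0,\dots,0)}\big]}{\sum_{k=1}^mE\big[Y_k^{\overline a_k=(0,\dots,0)}\big]},
\]
where the denominator is taken to be positive and finite.
\end{definition}

\section{Data generation}\label{SEC: data}

We use the model of PPS. An individual is followed at times $k=1,\dots,t$, and has a time-fixed covariate $U\in\mathcal U$, possibly unmeasured, and measured covariates $L_k\in\mathcal L$. The susceptibility indicator and the total count are
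\[
V_k:=\I(A_{k-m+1}+\dots+A_k>0),\qquad S_t:=Y_1+\dots+Y_t.
\]
We write $v_k$ for the value of $V_k$ determined by $\overline a_k$, and $\overline H_t:=(\overline A_t,U,\overline L_t)$ for the full history. Like PPS, we use the notation of discrete covariates. For other covariates, identities between conditional expectations are to be read almost surely.

We assume consistency, that is, $Y_k=Y_k^{\overline a_k}$ when $\overline A_k=\overline a_k$. We also assume the following independences for every $k$, as stated in Appendix~B of PPS.
\begin{enumerate}[label=(G\arabic*)]
\item \emph{Treatment exchangeability:} $\overline A_k\independent\overline Y_k^{\overline a_k}\mid\overline L_k,U$.
\item \emph{Outcome independence:}
\begin{enumerate}[label=(\roman*)]
\item $Y_k\independent(Y_{k+1},\dots,Y_t)\mid\overline A_t,\overline L_t,U$;
\item $Y_k\independent(A_{k+1},\dots,A_t)\mid\overline A_k,\overline L_k,U$;
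\item $Y_k\independent(L_{k+1},\dots,L_t)\mid\overline A_t,\overline L_k,U$.
\end{enumerate}
\item \emph{Transient confounding:} $Y_k\independent\overline L_{k-1}\mid\overline A_k,L_k,U$.
\end{enumerate}

Limits are taken as $t\to\infty$ along a sequence of histories $\overline h_t=(\overline a_t,u,\overline l_t)$ with $u$ fixed. The distributions and the window length $m$ may depend on $t$, which we mostly suppress. Let $P_h$ and $E_h$ denote probability and expectation given $\overline H_t=\overline h_t$. By (G2)(i), the outcomes $Y_1,\dots,Y_t$ are mutually independent under $P_h$. Put
\[
\mu_k:=E_h[Y_k],\quad q_k:=P_h(Y_k>0),\quad \lambda_t:=\sum_{k=1}^t\mu_k,\quad \pi_j:=P_h(S_t=j).
\]

\section{Identification}\label{SEC: ident}

Fix a covariate level $l$ and a count $s\ge1$. For $v=0,1$, let $\mathcal K_{v,l}:=\{k:v_k=v,\ l_k=l\}$. The within-person contrast is
\[
R_t(u,l):=\frac{\sum_{k\in\mathcal K_{1,l}}E_h[Y_k\mid S_t=s]/|\mathcal K_{1,l}|}{\sum_{k\in\mathcal K_{0,l}}E_h[Y_k\mid S_t=s]/|\mathcal K_{0,l}|}.
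\]
The following assumptions are numbered as in PPS. They impose the first on distributions, but we need it only for means.

\begin{assumption}[Stationarity]\label{ASS: stat}
There is a function $e$ such that, for all $k$, $\overline a_k$, $u$ and $l$,
\[
E[Y_k^{\overline a_k}\mid U=u,L_k=l]=e(v_k,u,l).
\]
\end{assumption}

\begin{assumption}[Positivity]\label{ASS: pos}
The sets $\mathcal K_{0,l}$ and $\mathcal K_{1,l}$ are nonempty, and $P(\overline A_k=\overline a_k\mid\overline L_k,U=u)>0$ for the treatment histories $\overline a_k$ under consideration.
\end{assumption}

\begin{assumption}[Rare events]\label{ASS: rare}
As $t\to\infty$,
\[
\max_k\mu_k\to0,\qquad \lambda_t\to\lambda\in[0,\infty),\qquad \varepsilon_t:=\max_{k:\,q_k>0}\frac{\mu_k}{q_k}-1\to0.
\]
\end{assumption}

Here $\mu_k/q_k=E_h[Y_k\mid Y_k>0]$, and we set $\varepsilon_t=0$ if all $q_k$ vanish. Our errors will be measured by
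\[
\delta_t:=2\varepsilon_t+\max_k\mu_k,
\]
which tends to zero under Assumption~\ref{ASS: rare}.

\begin{assumption}[Semi-invariance]\label{ASS: semi}
There are sets $\mathcal U'\subseteq\mathcal U$ and $\mathcal L'\subseteq\mathcal L$ such that, on $\mathcal U'\times\mathcal L'$, we have $e(0,u,l)>0$ and the ratio $e(1,u,l)/e(0,u,l)$ has a common value $\alpha$. All other strata are immune, meaning that $e(0,u,l)=e(1,u,l)=0$.
\end{assumption}

\begin{proposition}[PPS, Proposition 1]\label{PROP: CRR}
In the model of Section~\ref{SEC: data}, suppose that Assumptions~\ref{ASS: stat}--\ref{ASS: semi} hold and that $(u,l)\in\mathcal U'\times\mathcal L'$. If $\lambda>0$ or $s=1$, then $R_t(u,l)$ is defined for all large $t$, and
\begin{equation}\label{EQ: main}
R_t(u,l)=CRR_m\,\{1+O(\delta_t)\}.
\end{equation}
In particular, when the estimand does not vary with $t$, as in PPS, $R_t(u,l)\to CRR_m$. If such histories and counts are chosen in each stratum, then for every probability mass function $\phi$ on $\mathcal U'\times\mathcal L'$,
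\begin{equation}\label{EQ: weighted}
\sum_{u,l}\phi(u,l)\lim_{t\to\infty}R_t(u,l)=CRR_m.
\end{equation}
\end{proposition}

See Appendices~\ref{APP: lemma} and~\ref{APP: proof CRR} for the proof. The outcomes need not be binary or have second moments, and the sets $\mathcal K_{v,l}$ may make up a vanishing fraction of follow-up.

\begin{remark}\label{REM: scope}
The statement makes explicit three features of the original proof.
\begin{enumerate}[label=(\roman*)]
\item PPS allow $\lambda=0$ in Assumption~\ref{ASS: rare}, but their proof divides by $\lambda$. With $\lambda=0$ the conclusion can fail for every $s\ge2$ (Appendix~\ref{APP: zero}). Thus Proposition~\ref{PROP: CRR} covers exactly those pairs $(\lambda,s)$ for which the assumptions imply the conclusion.
\item PPS obtain the weighted formula by replacing each summand by its limit, as in \eqref{EQ: weighted}. The limit may be moved outside the sum if $\phi$ has finite support, but not in general (Appendix~\ref{APP: weights}).
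\item PPS denote the count by $s_t$ and hold it fixed in their proof. Bounded sequences $s_t$ are also covered when $\lambda>0$, since they take finitely many values. Some restriction is needed: for binary outcomes, $s_t=t$ forces $R_t=1$.
\end{enumerate}
\end{remark}

\section{Estimation}\label{SEC: est}

Applied $SCCS$ analyses fit a log-linear Poisson model, which PPS justify under one further assumption.

\begin{assumption}[$U$-$L_k$ homogeneity]\label{ASS: hom}
For some $(u^*,l^*)\in\mathcal U'\times\mathcal L'$ and all $(u,l)\in\mathcal U'\times\mathcal L'$,
\[
e(0,u,l)\,e(0,u^*,l^*)=e(0,u,l^*)\,e(0,u^*,l).
\]
\end{assumption}

They also adopt a resolution convention. The time points are cells of length $\Delta_t$ that partition a fixed follow-up period, and expected counts over fixed intervals do not change with $t$. Thus the rates $r(v,u,l):=e(v,u,l)/\Delta_t$ are free of $t$.

\begin{proposition}[PPS, Proposition 2]\label{PROP: pois}
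In the model of Section~\ref{SEC: data}, suppose that Assumptions~\ref{ASS: stat}--\ref{ASS: hom} and the resolution convention hold. Let $I$ be a fixed interval, made up of cells, on which $(V_k,U,L_k)=(v,u,l)$. If $(u,l)\in\mathcal U'\times\mathcal L'$, then under $P_h$ the number of events in $I$ converges in distribution to
\[
\mathrm{Poisson}\big(\exp(\lambda_0+\alpha_v+\beta_l+\beta_u+\log|I|)\big),
\]
where $\alpha_0=0$, $\exp(\alpha_1)=CRR_m$, $\exp(\lambda_0)=r(0,u^*,l^*)$, and
\[
\exp(\beta_l)=\frac{r(0,u^*,l)}{r(0,u^*,l^*)},\qquad \exp(\beta_u)=\frac{r(0,u,l^*)}{r(0,u^*,l^*)}.
\]
In an immune stratum the count is zero. Counts in disjoint intervals are independent under $P_h$.
\end{proposition}

PPS prove this separately, using Le Cam's inequality and a coupling. In Appendix~\ref{APP: proof pois} we obtain it from the inequality already used for Proposition~\ref{PROP: CRR}.

\section{Discussion}

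Conditioning on an individual's number of events rescales the expected outcome at every time point by nearly the same factor. Identification of a ratio requires only that this factor dominate the error, and its value is never needed. This is why the generating functions, their expansion and both Poisson limits can be omitted.

The shorter proof does not make the causal assumptions more plausible. In particular, it still requires that events do not affect later treatment, and that the rate ratio is the same in all non-immune strata. PPS also develop tests that remain valid under weaker assumptions, which we have not revisited.

\appendix

\section{An intermediate lemma}\label{APP: lemma}

The lemma uses only that, under $P_h$, the outcomes are independent counts with finite means.

\begin{lemma}\label{LEM: key}
For every $k$ and every integer $j\ge0$,
\begin{align}
\big|E_h[Y_k\,\I(S_t=j+1)]-\mu_k\pi_j\big|&\le\delta_t\mu_k,\label{EQ: key}\\
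\big|(j+1)\pi_{j+1}-\lambda_t\pi_j\big|&\le\delta_t\lambda_t.\label{EQ: rec}
\end{align}
\end{lemma}

\begin{proof}
Let $T=S_t-Y_k$. By independence, $E_h[Y_k\,\I(T=j)]=\mu_kP_h(T=j)$. Now $Y_k\,\I(T=j)=Y_k\,\I(S_t=j+1)$ unless $Y_k\ge2$, and $T=S_t$ unless $Y_k\ge1$. Hence the left side of \eqref{EQ: key} is at most
\[
E_h[Y_k\,\I(Y_k\ge2)]+\mu_kq_k\le2(\mu_k-q_k)+\mu_k^2\le\delta_t\mu_k,
\]
where we used $y\le2(y-1)$ for $y\ge2$, then $q_k\le\mu_k$ and $\mu_k-q_k\le\varepsilon_tq_k$. Summing \eqref{EQ: key} over $k$ gives \eqref{EQ: rec}.
\end{proof}

\section{Proofs}

\subsection{Proof of Proposition \ref{PROP: CRR}}\label{APP: proof CRR}

\begin{proof}
\emph{Step 1: the means.}
By Assumption~\ref{ASS: semi}, $e(1,U,L_k)=\alpha\,e(0,U,L_k)$ in immune and non-immune strata alike. Taking expectations and summing over $k\le m$ gives $CRR_m=\alpha$, by Assumption~\ref{ASS: stat}. Next, by (G2)(iii) and (ii), and then by consistency and (G1),
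\[
\mu_k=E[Y_k\mid\overline A_k=\overline a_k,\overline L_k=\overline l_k,U=u]=E[Y_k^{\overline a_k}\mid\overline L_k=\overline l_k,U=u].
\]
By positivity, the second equality holds for every $\overline l_{k-1}$ compatible with $(u,l_k)$, and by (G3) the middle term does not depend on $\overline l_{k-1}$. Averaging over $\overline L_{k-1}$ given $U=u$ and $L_k=l_k$ therefore yields
\begin{equation}\label{EQ: mean}
\mu_k=e(v_k,u,l_k).
\end{equation}

\emph{Step 2: cancellation.}
By \eqref{EQ: key} and \eqref{EQ: mean}, the average of $E_h[Y_k\,\I(S_t=s)]$ over $\mathcal K_{v,l}$ is $e(v,u,l)(\pi_{s-1}+\eta_v)$ for some $|\eta_v|\le\delta_t$. If $\pi_{s-1}>\delta_t$, this average is positive for $v=0$. Then $\pi_s>0$, the contrast is defined, and
\begin{equation}\label{EQ: ratio}
R_t(u,l)=CRR_m\,\frac{\pi_{s-1}+\eta_1}{\pi_{s-1}+\eta_0}.
\end{equation}

\emph{Step 3: the common factor stays positive.}
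Since $1-x\ge4^{-x}$ on $[0,1/2]$, for large $t$ we have $\pi_0\ge\prod_k(1-\mu_k)\ge4^{-\lambda_t}$. Thus $\liminf\pi_0>0$. By \eqref{EQ: rec},
\[
(j+1)\pi_{j+1}\ge\lambda_t(\pi_j-\delta_t),
\]
so if $\lambda>0$, induction gives $\liminf\pi_j>0$ for every $j$. Whether $s=1$ or $\lambda>0$, we conclude that $\liminf\pi_{s-1}>0$. As $\delta_t\to0$, equation \eqref{EQ: ratio} gives \eqref{EQ: main}. Finally, \eqref{EQ: weighted} holds because the weights sum to one.
\end{proof}

\begin{remark}
At any resolution with $\pi_{s-1}>\delta_t$, equation \eqref{EQ: ratio} bounds the bias:
\[
|R_t(u,l)-CRR_m|\le CRR_m\,\frac{2\delta_t}{\pi_{s-1}-\delta_t}.
\]
Steps 2 and 3 apply equally to nonempty subsets of the $\mathcal K_{v,l}$, including single time points. Without Assumption~\ref{ASS: semi}, they give \eqref{EQ: main} with $CRR_m$ replaced by $e(1,u,l)/e(0,u,l)$, whenever $e(0,u,l)>0$. This recovers Proposition~S2 of PPS on the conditional rate ratio.
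\end{remark}

\subsection{Proof of Proposition \ref{PROP: pois}}\label{APP: proof pois}

\begin{proof}
The interval contains $|I|/\Delta_t$ cells, so by \eqref{EQ: mean} its expected count is $\Lambda=|I|\,r(v,u,l)$. This is zero in an immune stratum. Otherwise, Assumptions~\ref{ASS: semi} and~\ref{ASS: hom} and the equality $\alpha=CRR_m$ give
\[
\Lambda=|I|\exp(\alpha_v)\frac{r(0,u,l^*)\,r(0,u^*,l)}{r(0,u^*,l^*)}=\exp(\lambda_0+\alpha_v+\beta_l+\beta_u+\log|I|).
\]
Let $\pi_j^I$ be the probability under $P_h$ of $j$ events in $I$. Since $\max_kq_k\to0$ and $\Lambda/(1+\varepsilon_t)\le\sum_{k\in I}q_k\le\Lambda$, we have $\pi_0^I=\prod_{k\in I}(1-q_k)\to\exp(-\Lambda)$. Lemma~\ref{LEM: key}, applied to the outcomes in $I$, gives
\[
|(j+1)\pi^I_{j+1}-\Lambda\pi^I_j|\le\delta_t\Lambda\to0.
\]
By induction, $\pi_j^I\to\exp(-\Lambda)\Lambda^j/j!$ for every $j$. Counts in disjoint intervals are sums over disjoint sets of independent outcomes, and hence are independent.
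\end{proof}

\section{Examples in which the bias persists}

These examples support Remark~\ref{REM: scope} and are not used in the proofs. In both, $L_k$ is constant and the treatments are fair coin flips, independent of each other and of $U$. The outcomes are generated from independent errors, with distributions that depend only on $(V_k,U)$ and $t$. Hence (G1)--(G3) and stationarity hold, the latter for whole distributions. We take $t$ even and $m=t/2$, and condition on $\overline a_t=(1,0,\dots,0)$, so that Assumption~\ref{ASS: pos} holds as well.

\subsection{Vanishing expected count}\label{APP: zero}

Fix $s\ge2$, let $t>s$, and let $U$ be constant. When $V_k=0$, let $Y_k$ be Bernoulli with mean $t^{-3}$. When $V_k=1$, let $Y_k$ equal $s$ with probability $t^{-4}$, equal $1$ with probability $t^{-3}-st^{-4}$, and equal $0$ otherwise. All means are $t^{-3}$, so Assumption~\ref{ASS: semi} holds and $CRR_m=1$. Assumption~\ref{ASS: rare} holds with $\lambda_t=t^{-2}$ and $\varepsilon_t=(s-1)/(t-s+1)$.

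Since $P_h(S_t-Y_k>0)\le t^{-2}$,
\begin{align*}
E_h[Y_k\,\I(S_t=s)]&\ge st^{-4}(1-t^{-2})&&\text{if }v_k=1,\\
0<E_h[Y_k\,\I(S_t=s)]&\le t^{-5}&&\text{if }v_k=0.
\end{align*}
Therefore $R_t\ge st(1-t^{-2})\to\infty$, although $CRR_m=1$.

\subsection{Infinitely many strata}\label{APP: weights}

Let $s=1$, $t\ge4$, and $P(U=u)=\phi(u)=2^{-u}$ for $u=1,2,\dots$. Let $Y_k$ be Bernoulli with mean $(1+V_k)\,b_t(U)$, where $b_t(u)=1/t$ for $u\ne t$ and $b_t(t)=(1-4^{-t})/2$. Assumption~\ref{ASS: semi} holds with $CRR_m=2$. For each fixed $u$, Assumption~\ref{ASS: rare} holds with $\lambda=3/2$, so $R_t(u)\to2$.

For Bernoulli outcomes, $E_h[Y_k\,\I(S_t=1)]=\pi_0\mu_k/(1-\mu_k)$. Hence
\[
R_t(u)=\frac{2\{1-b_t(u)\}}{1-2b_t(u)},\qquad \sum_u\phi(u)R_t(u)\ge2^{-t}R_t(t)\ge2^t.
\]
The limit and the sum in \eqref{EQ: weighted} therefore cannot be interchanged without a further condition.

\end{document}
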